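\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dX}{d_{\mathbb{X}}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\Lt}{\Lambda^{\mathrm{t}}}
\newcommand{\Lj}{\Lambda^{\mathrm{j}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
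\newcommand{\one}{\mathbf{1}}
\newcommand{\WD}{\textsf{WD}$^*$}
\newcommand{\SWD}{\textsf{SWD}$^*$}

\title{A Two-Jacobian Criterion for Geometric Ergodicity of Constant Stepsize Stochastic Approximation with Decision-Dependent Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a criterion for constant stepsize stochastic approximation (SA) with decision-dependent Markovian noise to have a unique, geometrically attracting stationary distribution. The kernel may be arbitrarily sensitive to the iterate, and no monotonicity is required. We assume an exponentially stable mean-field ODE and strict differentiability at the root, tested on a single Poisson solution. The decision dependence is split into a transport part, which is Lipschitz in $W_p$ for some $p>1$, and a jump part, which is Lipschitz in total variation. Besides the mean-field Jacobian $A$, this defines a pathwise Jacobian $B$ that omits the jump part. If $B$ is Hurwitz, then for all small stepsizes $\alpha$ the joint process converges in $W_2$ as $Ce^{-c\alpha k}$, with $c,C$ independent of $\alpha$. Conversely, every Hurwitz $A$ and non-Hurwitz $B$ arise from a finite-state recursion with several stationary distributions at every small stepsize. For transport kernels $B=A$, so stability of the ODE suffices; this fails at $p=1$. The results cover Metropolis--Hastings kernels, finite controlled chains, and projected or clipped Langevin dynamics.
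\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic approximation (SA) \citep{robbins1951} is often run on data whose law is controlled by the current iterate. This is the case in on-policy reinforcement learning, adaptive Monte Carlo and performative prediction. The task is to solve
\begin{equation}
\label{eq:root}
\bar g(\theta^*)=0,\qquad \bar g(\theta):=\E_{X\sim\pi_\theta}[g(\theta,X)],
\end{equation}
where $g:\R^d\times\X\to\R^d$ and $\pi_\theta$ is the invariant law of a Markov kernel $P_\theta$ on $\X$. With a constant stepsize $\alpha>0$, the algorithm reads
\begin{equation}
\label{eq:sa}
X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad
\theta_{k+1}=\theta_k+\alpha\bigl(g(\theta_k,X_{k+1})+\xi_{k+1}(\theta_k)\bigr),
\end{equation}
with i.i.d.\ centered random fields $\xi_k$. The pair $Z_k=(\theta_k,X_k)$ is a Markov chain, whose kernel we call $Q_\alpha$. Its stationary law defines the asymptotic bias and the limit of averaged iterates. The first questions are therefore whether this law is unique and how fast it is approached.

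When $P_\theta$ does not depend on $\theta$, stability of the ODE $\dot\theta=\bar g(\theta)$ gives ergodicity at small stepsizes under standard regularity conditions \citep{lauand2025}. For decision-dependent noise, \citet{hadavi2026} proved geometric ergodicity under a conditional strong monotonicity of $g$ and a smallness condition on the Lipschitz constant of $\theta\mapsto P_\theta$. They suggest that a restriction of this kind is needed, and speculate that it is comparable to the ODE stability assumed by \citet{allmeier2024}. Outside this regime, their bias theorem takes uniqueness of the stationary law as a hypothesis.

This paper shows that, under a local differentiability condition, the size of the sensitivity is irrelevant at small stepsizes. What matters is how the kernel responds to $\theta$: by moving the next state slightly (\emph{transport}), or by changing it substantially with small probability (\emph{jumps}). Two copies of \eqref{eq:sa} at distance $|\delta|$ experience about $|\delta|/\alpha$ jumps per unit of ODE time. If $|\delta|\gg\alpha$, the jumps average out, and the difference follows the mean-field Jacobian $A$. If $|\delta|\ll\alpha$, there are typically no jumps, and the difference follows another matrix $B$. Our contributions are the following.
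\begin{itemize}[noitemsep,leftmargin=*]
\item If the ODE is exponentially stable and $B$ is Hurwitz, the joint process is geometrically ergodic in $W_2$ (cf.~Theorem~\ref{thm:main}). The rate has the optimal order $\alpha$, the prefactor does not depend on $\alpha$, and only two noise moments are used. The noise may be discrete or degenerate.
\item For transport kernels, which include all kernels allowed by \citet{hadavi2026}, the condition on $B$ is automatic. For other kernels, an arbitrarily small dither removes it (cf.~Corollary~\ref{cor:ode}). When the noise has all moments, initial conditions are forgotten at any exponential rate below that of the ODE, up to an $\mathcal O(\alpha)$ error that is absent for transport kernels (cf.~Theorem~\ref{thm:rate}).
\item The criterion is exact in terms of the two Jacobians: every non-Hurwitz $B$ admits a counterexample to uniqueness (cf.~Theorem~\ref{thm:converse}). We also show that the standing assumptions of \citet{hadavi2026}, together with their Poisson--G\^ateaux condition \WD, do not imply uniqueness (cf.~Proposition~\ref{prop:wd}). This is why we use a strict version of that condition.
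\end{itemize}

\paragraph{Related Work.}
The Poisson equation method for controlled Markov noise is classical \citep{benveniste1990}. Stationary laws of constant stepsize SA with exogenous noise are studied by \citet{dieuleveut2020,huo2024,lauand2025,zhang2026}. \citet{allmeier2024} compute the bias for finite controlled chains without proving that the stationary law is unique. Small-sensitivity conditions are also common in performative prediction \citep{perdomo2020}.

Ergodicity of contracting maps or flows with place-dependent switching was proved by \citet{barnsley1988,benaim2012,cloez2015}. These results use global contraction of the underlying dynamics, at least on average, and concern a fixed system. The closest precedent for our mechanism is due to \citet{desimoi2016}. They treat a scalar slow variable driven by a smooth expanding circle map with nondegenerate fluctuations. In addition to stability of the averaged ODE, they assume averaged contraction in the central direction, which is the analogue of our condition on $B$. Their coupling first reaches distance $\alpha$ and then contracts, and gives correlation decay at rate $\alpha/\log(1/\alpha)$. We borrow this two-stage idea, and the final step of the weak Harris theorem \citep{hairer2011}. Our splitting of the kernel parallels the distinction between pathwise and likelihood-ratio derivatives \citep{lecuyer1990}.

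\paragraph{Notation.}
The Euclidean and operator norms are $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm. We set $\|\mu-\nu\|_{\rm TV}=\sup_E|\mu(E)-\nu(E)|$. Wasserstein distances $W_q$ refer to $\dX$ on $\X$, and to $D(z,z'):=|\theta-\theta'|+\dX(x,x')$ for points $z=(\theta,x)$, $z'=(\theta',x')$ of $\R^d\times\X$. For a matrix $M$, let $\lambda(M):=-\max\operatorname{Re}\operatorname{spec}(M)$. It is Hurwitz if $\lambda(M)>0$. The projection onto the closed unit ball is $\chi$.

\section{Preliminaries and Problem Setup}
\label{sec:prelim}
The state space $(\X,\dX)$ is either a complete separable metric space of finite diameter, or a standard Borel space with the discrete metric. All maps, kernels and random fields are jointly measurable. The constant $L$ below may be arbitrarily large.

\begin{assumption}
\label{ass:g}
We have $|g(\theta,x)-g(\theta',x')|\le L(|\theta-\theta'|+\dX(x,x'))$. The fields $\xi_k$ are i.i.d., and $\xi_{k+1}$ is independent of $(Z_0,\dots,Z_k,X_{k+1})$. They are square integrable, with $\E\xi_1(\theta)=0$ and $\|\xi_1(\theta)-\xi_1(\theta')\|_2\le L|\theta-\theta'|$.
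\end{assumption}

\begin{assumption}
\label{ass:kernel}
There are $p\in(1,2]$, $r\in(0,1)$ and Markov kernels $\{P_{\theta,\eta}\}_{\theta,\eta\in\R^d}$ with $P_{\theta,\theta}=P_\theta$ such that:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item (transport) $W_p\bigl(P_{\theta,\eta}(x,\cdot),P_{\theta',\eta}(x',\cdot)\bigr)\le r\,\dX(x,x')+L|\theta-\theta'|$;
\item (jumps) $\|P_{\theta,\eta}(x,\cdot)-P_{\theta,\eta'}(x,\cdot)\|_{\rm TV}\le L|\eta-\eta'|$.
\end{enumerate}
\end{assumption}
We speak of a \emph{transport kernel} if $P_{\theta,\eta}=P_\theta$. With $p=2$ and compact $\X$, this is the kernel assumption of \citet{hadavi2026}. We speak of a \emph{jump kernel} if $P_{\theta,\eta}=P_\eta$. With the discrete metric, this includes all families that are Lipschitz in total variation and satisfy a uniform one-step Doeblin condition. In every case $P_\theta$ is a $W_1$-contraction, so $\pi_\theta$ is well defined, and $\bar g$ is Lipschitz (Appendix~\ref{app:poisson}). Let $\varphi_t$ be the flow of $\dot\theta=\bar g(\theta)$.

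\begin{assumption}
\label{ass:ode}
There are $\theta^*$ and $a>0$ such that $|\varphi_t(\theta)-\theta^*|\le Le^{-at}|\theta-\theta^*|$ for all $\theta$ and $t\ge0$.
\end{assumption}
This is weaker than strong monotonicity of $\bar g$. Write $P_*=P_{\theta^*}$ and $\pi_*=\pi_{\theta^*}$. The Lipschitz function $h:=\sum_{t\ge0}P_*^tg(\theta^*,\cdot)$ solves the Poisson equation
\begin{equation}
\label{eq:poisson}
h-P_*h=g(\theta^*,\cdot).
\end{equation}
Following \citet{hadavi2026}, we differentiate the kernel only at $\theta^*$ and only against $h$.

\begin{assumption}[Strict Poisson differentiability (\SWD)]
\label{ass:swd}
There are Lipschitz maps $G,\Lt,\Lj:\X\to\R^{d\times d}$ such that the Lipschitz constants of
\begin{align*}
R_g(\theta,x)&:=g(\theta,x)-g(\theta^*,x)-G(x)(\theta-\theta^*),\\
R_P(\theta,\eta,x)&:=(P_{\theta,\eta}-P_*)h(x)-\Lt(x)(\theta-\theta^*)-\Lj(x)(\eta-\theta^*)
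\end{align*}
on $\{|\theta-\theta^*|\le\varepsilon,\ |\eta-\theta^*|\le\varepsilon,\ x\in\X\}$ tend to zero as $\varepsilon\downarrow0$.
\end{assumption}
The condition on $R_g$ holds if $\partial_\theta g$ is jointly Lipschitz for $\theta$ near $\theta^*$. For a transport kernel, \WD{} asks that $R_P=\mathcal O(|\theta-\theta^*|^2)$. Our condition controls the increments of $R_P$ instead, and requires no rate. We define the \emph{mean-field Jacobian} and the \emph{pathwise Jacobian} by
\begin{equation}
\label{eq:AB}
A:=\pi_*(G+\Lt+\Lj),\qquad B:=\pi_*(G+\Lt).
\end{equation}
Thus $B=A$ for a transport kernel, and $B=\E_{\pi_*}[\partial_\theta g(\theta^*,X)]$ for a jump kernel.

\begin{lemma}
\label{lem:A}
Under Assumptions~\ref{ass:g}--\ref{ass:swd}, $\bar g$ is differentiable at $\theta^*$ with Jacobian $A$, and $A$ is Hurwitz.
\end{lemma}
The proof is in Appendix~\ref{app:poisson}.

\begin{remark}
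Suppose that a closed convex neighborhood $\Theta$ of $\theta^*$ is preserved by the flow and, for small $\alpha$, by all the maps $\theta\mapsto\theta+\alpha(g(\theta,x)+\xi_1(\theta))$. Then the assumptions are needed only on $\Theta$, and Theorems~\ref{thm:main} and~\ref{thm:rate} hold on $\Theta\times\X$ with the same proofs.
\end{remark}

\subsection{Relation to Prior Works}
The ergodicity theorem of \citet{hadavi2026} requires
\[
L_P\le\frac{\rho^2\bar\mu_g^2}{128L_1^2(2-\rho)},
\]
where $L_P$ is the $W_2$-sensitivity of the kernel, $\rho=1-r$, $L_1$ is the Lipschitz constant of $g$, and $\bar\mu_g$ is a conditional strong monotonicity constant. Their proof bounds the response of the noise in norm and absorbs it into the monotonicity. We average this response along the trajectory and keep its sign, so it may even be the only restoring force near $\theta^*$. Their theorem needs no differentiability of the kernel, and is therefore not contained in ours. Proposition~\ref{prop:wd} shows that some additional regularity is unavoidable in general.

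\section{Geometric Ergodicity of the SA Process}
\label{sec:main}
This section states the criterion, its consequences, and examples of kernels to which it applies.

\subsection{The Two-Jacobian Criterion}
\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:g}--\ref{ass:swd} hold and let $B$ be Hurwitz. There exist $\alpha_0,c,C>0$ such that, for every $\alpha\in(0,\alpha_0]$, the kernel $Q_\alpha$ has a unique invariant probability measure $\nu_\alpha$, and
\begin{equation}
\label{eq:main}
W_2\bigl(Q_\alpha^k(z,\cdot),\nu_\alpha\bigr)\le C\,(1+|\theta-\theta^*|)\,e^{-c\alpha k}
\qquad\text{for all } z=(\theta,x),\ k\ge0 .
\end{equation}
The constants $c$ and $C$ do not depend on $\alpha$.
\end{theorem}
The complete proof occupies Appendices~\ref{app:poisson}, \ref{app:coupling} and~\ref{app:main}.

\paragraph{Proof Sketch.}
We couple two copies optimally in the transport variable and maximally in the jump variable. Let $\delta_k=\theta_k-\theta_k'$, and let $D_0$ be the initial distance. After two Poisson corrections, $\delta_k$ satisfies near $\theta^*$ a linear recursion with matrix $I+\alpha A$. Over $\mathcal O(1/\alpha)$ steps, its martingale error has size
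\[
\alpha^{1-1/p}D_0+\alpha^{1-1/p}D_0^{1/p}.
\]
The first term comes from transport and is $o(D_0)$ because $p>1$. The second comes from jumps and is small relative to $D_0$ only when $D_0\gg\alpha$. The copies are therefore driven to distance $\mathcal O(\alpha)$. A weight in the distance pays for any expansion that occurs away from $\theta^*$.

If jumps are suppressed, the same calculation gives the matrix $I+\alpha B$ and no second term. Starting at distance $\mathcal O(\alpha)$, the total jump intensity is then $\mathcal O(\sum_k\alpha e^{-c\alpha k})=\mathcal O(1)$. Hence, with probability bounded below uniformly in $\alpha$, the copies contract without jumping. A Harris argument on blocks of length $\mathcal O(1/\alpha)$ combines the two scales. \hfill$\square$

\subsection{Asymptotic Convergence Properties}
The splitting in Assumption~\ref{ass:kernel} need not be unique, and one splitting with Hurwitz $B$ is enough. This gives two settings where no stability condition beyond the ODE is needed.

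\begin{corollary}
\label{cor:ode}
Under Assumptions~\ref{ass:g}--\ref{ass:swd}, the conclusion of Theorem~\ref{thm:main} holds in each of the following cases:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item $P_\theta$ is a transport kernel;
\item the update direction in \eqref{eq:sa} is perturbed by independent vectors $\zeta_{k+1}$, uniform on $[-\epsilon,\epsilon]^d$, where $\epsilon>0$ is arbitrary and fixed.
\end{enumerate}
\end{corollary}

\paragraph{Sharp Rate.}
With more moments we can identify the exponent. The next result makes no assumption on $B$.
\begin{theorem}
\label{thm:rate}
Let Assumptions~\ref{ass:g}--\ref{ass:swd} hold, and let $\sup_\theta\|\xi_1(\theta)\|_q/(1+|\theta|)<\infty$ for every $q<\infty$. For each $\ell\in(0,\lambda(A))$ there exist $\alpha_0,\kappa,C>0$ such that, for all $\alpha\le\alpha_0$, $k\ge0$ and $z,z'$,
\begin{equation}
\label{eq:rate}
W_1\bigl(Q_\alpha^k(z,\cdot),Q_\alpha^k(z',\cdot)\bigr)\le C\,(1+|\theta-\theta^*|+|\theta'-\theta^*|)^\kappa\bigl(e^{-\ell\alpha k}D(z,z')+\alpha\bigr).
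\end{equation}
For a transport kernel, the additive term $\alpha$ can be deleted. For $\ell>\lambda(A)$, no bound of the form \eqref{eq:rate} holds.
\end{theorem}

\paragraph{Central Limit Theorem.}
Theorem~\ref{thm:main} supplies the stationarity hypothesis in the bias analysis of \citet{hadavi2026}. It also yields their central limit theorem at arbitrary sensitivity.
\begin{corollary}
\label{cor:clt}
In the setting of Theorem~\ref{thm:main}, let $f:\R^d\times\X\to\R^m$ be Lipschitz. From every initial point, $n^{-1}\sum_{k<n}f(Z_k)\to\nu_\alpha(f)$ almost surely, and $n^{-1/2}\sum_{k<n}(f(Z_k)-\nu_\alpha(f))$ converges in law to a centered Gaussian vector whose covariance does not depend on the initial point.
\end{corollary}
These three results are proved in Appendix~\ref{app:consequences}.

\subsection{Examples}
The following kernels satisfy Assumption~\ref{ass:kernel} and the condition on $R_P$ in Assumption~\ref{ass:swd}, with no restriction on their sensitivity. Appendix~\ref{app:examples} gives the details.

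\begin{example}[Projected Langevin and clipped dynamics]
\label{ex:langevin}
Let $\X\subset\R^m$ be compact and convex, and let $X_{k+1}=\Pi_\X(F(\theta_k,X_k)+\varsigma(\theta_k)N_{k+1})$ with independent standard Gaussian $N_k$. Suppose that $F$ is $r$-Lipschitz in $x$, that $F,\varsigma$ are uniformly Lipschitz in $\theta$ and are $C^2$ near $\{\theta^*\}\times\X$, and that $\varsigma(\theta^*)>0$. This is a transport kernel, so $B=A$.
\end{example}

\begin{example}[Metropolis--Hastings kernels]
\label{ex:mh}
Let $\X\subset\R^m$ be compact with positive volume. Consider the random walk Metropolis kernel with target proportional to $e^{-\mathcal U_\theta}\one_\X$ and a bounded symmetric proposal density $q$ that is bounded away from zero on $\X-\X$. Suppose that the oscillation of $\mathcal U_\theta$ is bounded uniformly in $\theta$, that $\nabla_\theta\mathcal U_\theta(x)$ is bounded and is continuous at $\theta^*$ uniformly in $x$, and that the level sets of $\mathcal U_{\theta^*}$ are Lebesgue null. This is a jump kernel for the discrete metric. The target need not be log-concave.
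\end{example}

\begin{example}[Finite controlled chains]
\label{ex:finite}
Let $\X$ be finite and let $\theta\mapsto P_\theta$ be Lipschitz, and $C^1$ near $\theta^*$. Suppose that $P_\theta(x,y)\ge\epsilon>0$ on the edges of a fixed irreducible aperiodic graph. This is a jump kernel for a suitable metric.
\end{example}
In the last two examples, $B$ is Hurwitz if $g=-\nabla_\theta f$ and the expected Hessian of the loss $f$ at $\theta^*$ is positive definite under $\pi_*$. It is also Hurwitz for updates $g(\theta,x)=f(x)-\theta$, as used in adaptive Monte Carlo.

\section{Sharpness of the Criterion}
\label{sec:sharp}
\subsection{Necessity of the Second Jacobian}
\begin{theorem}
\label{thm:converse}
Let $A,B\in\R^{d\times d}$, with $A$ Hurwitz and $B$ not Hurwitz. There is a recursion \eqref{eq:sa} with a finite state space and a jump kernel that satisfies Assumptions~\ref{ass:g}--\ref{ass:swd}, has mean field $\bar g(\theta)=A\theta$ and pathwise Jacobian $B$, and has at least two invariant probability measures for every sufficiently small $\alpha$.
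\end{theorem}
Combining Theorems~\ref{thm:main} and~\ref{thm:converse} gives an exact statement. For Hurwitz $A$, \emph{all recursions satisfying our assumptions with Jacobians $(A,B)$ are uniquely ergodic at small stepsizes if and only if $B$ is Hurwitz}. This concerns the class of recursions. An individual recursion with non-Hurwitz $B$ can still be ergodic, as dithering shows.

The exponent range $p>1$ is also exact. The kernel in Theorem~\ref{thm:converse} is $W_1$-Lipschitz. If $p=1$ were allowed, it would count as a transport kernel, and Corollary~\ref{cor:ode}(1) would be false.

\subsection{Pointwise Poisson--G\^ateaux Regularity Is Not Enough}
\begin{proposition}
\label{prop:wd}
There is a scalar recursion \eqref{eq:sa} with compact $\X$, $\xi=0$, linear $g$ and $\bar g(\theta)=-\theta$ that has the following properties. Its kernel is a transport kernel with $p=2$. It satisfies \WD, in the form
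\[
\sup_x|(P_\theta-P_*)h(x)-\Lambda(x)\theta|\le\theta^2\quad\text{for }|\theta|\le1,\qquad \pi_*(\Lambda)=0,
\]
with Lipschitz $\Lambda$. It has at least two invariant probability measures for every $\alpha\in(0,1/10]$.
\end{proposition}
Here both Jacobians equal $-1$, and only the strictness in Assumption~\ref{ass:swd} fails. Both constructions are in Appendix~\ref{app:counter}.

\section{Conclusion}
Two matrices govern ergodicity of decision-dependent SA at small constant stepsizes. The mean-field Jacobian controls distances above $\alpha$, and the pathwise Jacobian controls distances below $\alpha$. They coincide for transport kernels, where ODE stability and \SWD{} give ergodicity at every sensitivity. We have not treated unbounded state spaces. It also remains open which nondegeneracy conditions on discrete noise restore the bound \eqref{eq:main} when $B$ is unstable.

\appendix

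\section{Poisson Equation and ODE Approximation}
\label{app:poisson}
In the appendices we translate so that $\theta^*=0$, and take $\alpha\le1$. Appendices~\ref{app:poisson}--\ref{app:asymptotic} use Assumptions~\ref{ass:g}--\ref{ass:swd}. For a horizon $T\ge1$, put $n=\lceil T/\alpha\rceil$. Constants $C$ do not depend on $\alpha$, $T$ or the initial points, while constants $C_T$ may depend on $T$. Conditional expectation given the past at time $k$ is $\E_k$. We use the following consequence of the Burkholder and Doob inequalities \citep{hall1980}. For $\R^d$-valued martingale differences $M_i$ and $1<q<\infty$,
\begin{equation}
\label{eq:burk}
\Bigl\|\max_{k\le n}\Bigl|\sum_{i=1}^kM_i\Bigr|\Bigr\|_q\le C_q\,n^{1/\min(q,2)}\max_{i\le n}\|M_i\|_q .
\end{equation}

Since $\X$ is bounded, Assumption~\ref{ass:kernel} gives
\begin{equation}
\label{eq:w1}
W_1\bigl(P_{\theta,\eta}(x,\cdot),P_{\theta',\eta'}(x',\cdot)\bigr)\le r\,\dX(x,x')+C(|\theta-\theta'|+|\eta-\eta'|).
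\end{equation}
By iteration, $W_1(P^t_\theta(x,\cdot),\pi_\theta)\le Cr^t$ and $W_1(P_\theta^t(x,\cdot),P_{\theta'}^t(x,\cdot))\le C|\theta-\theta'|$ uniformly in $t$. Hence $\theta\mapsto\pi_\theta$ is $W_1$-Lipschitz and $\bar g$ is Lipschitz. For any Lipschitz $f$, the series $\sum_{t\ge0}P_*^t(f-\pi_*f)$ is a bounded Lipschitz solution of the Poisson equation for $f$.

\subsection{Expansion of the Corrected Drift}
Put $u:=P_*h$. For $\sigma\in\{0,1\}$, define
\[
b(\theta,\eta,x):=P_{\theta,\eta}[g(\theta,\cdot)+u](x)-u(x),\qquad
H_\sigma:=P_*G+\Lt+\sigma\Lj,\qquad A_\sigma:=\pi_*(H_\sigma).
\]
Thus $A_0=B$ and $A_1=A$.

\begin{lemma}
\label{lem:b}
We have $b(0,0,\cdot)=0$. There is a bounded nondecreasing function $\omega$, with $\omega(t)\ge\min(1,t)$ and $\omega(0+)=0$, such that
\[
\bigl|b(\theta,\eta,x)-b(\theta',\eta',x')-H_0(x)(\theta-\theta')-\Lj(x)(\eta-\eta')\bigr|
\le\omega(t)\bigl(|\theta-\theta'|+|\eta-\eta'|+\dX(x,x')\bigr)
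\]
whenever $\theta,\theta',\eta,\eta'$ have norm at most $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:poisson}, $g(0,\cdot)+u=h$. Therefore
\[
b=P_{\theta,\eta}[g(\theta,\cdot)-g(0,\cdot)]+(P_{\theta,\eta}-P_*)h=H_0\theta+\Lj\eta+R,
\]
where $R=[(P_{\theta,\eta}-P_*)G]\theta+P_{\theta,\eta}R_g(\theta,\cdot)+R_P$. On $\{|\theta|,|\eta|\le t\}\times\X$, the first term of $R$ is a product of two Lipschitz functions of size $\mathcal O(t)$, so its Lipschitz constant is $\mathcal O(t)$. The Lipschitz constants of the other two terms tend to zero, by \eqref{eq:w1} and Assumption~\ref{ass:swd}. Also, $|(H_0(x)-H_0(x'))\theta'+(\Lj(x)-\Lj(x'))\eta'|\le Ct\,\dX(x,x')$. This proves the claim for small $t$. Finally, $b$ is globally Lipschitz by \eqref{eq:w1}, and $H_0,\Lj$ are bounded, so $\omega$ can be taken bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
Invariance of $\pi_\theta$ gives $\bar g(\theta)=\pi_\theta b(\theta,\theta,\cdot)=\pi_\theta(H_1)\theta+o(|\theta|)=A\theta+o(|\theta|)$. By Gronwall's inequality,
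\begin{equation}
\label{eq:flowlin}
\varphi_t(\varepsilon v)/\varepsilon\to e^{tA}v\qquad(\varepsilon\downarrow0).
\end{equation}
Assumption~\ref{ass:ode} then implies $|e^{tA}|\le Le^{-at}$.
\end{proof}

\subsection{Tracking the ODE}
\begin{lemma}
\label{lem:track}
Let $q\ge2$ satisfy $\|\xi_1(\theta)\|_q\le C(1+|\theta|)$, which always holds for $q=2$. Then
\begin{equation}
\label{eq:track}
\Bigl\|\max_{k\le n}|\theta_k-\varphi_{\alpha k}(\theta_0)|\Bigr\|_q\le C_T\sqrt\alpha\,(1+|\theta_0|).
\end{equation}
Moreover, there is $c_0>0$ such that, for small $\alpha$ and all $k$,
\begin{equation}
\label{eq:moment}
\|\theta_k\|_2\le Ce^{-c_0\alpha k}|\theta_0|+C\sqrt\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Linear growth and Gronwall's inequality give $\|\theta_k\|_q+\alpha^{-1}\|\theta_{k+1}-\theta_k\|_q\le C_T(1+|\theta_0|)$ for $k\le n$. Set $u_\theta:=\sum_{t\ge1}(P_\theta^tg(\theta,\cdot)-\bar g(\theta))$. The $t$-th term is bounded by $Cr^t$ and is $C$-Lipschitz in $\theta$. Hence
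\[
|u_\theta(x)|\le C,\qquad |u_\theta(x)-u_{\theta'}(x)|\le C\sum_t\min(r^t,|\theta-\theta'|)\le C|\theta-\theta'|^{1/2}.
\]
Since $P_\theta[g(\theta,\cdot)+u_\theta]=\bar g(\theta)+u_\theta$, we can write
\[
g(\theta_k,X_{k+1})+\xi_{k+1}(\theta_k)-\bar g(\theta_k)=M_{k+1}+u_{\theta_k}(X_k)-u_{\theta_k}(X_{k+1}),
\]
with martingale differences satisfying $\|M_{k+1}\|_q\le C_T(1+|\theta_0|)$. Multiply by $\alpha$ and take partial sums. The martingale part is controlled by \eqref{eq:burk}. After telescoping, the other part is at most $C\alpha+C\alpha\sum_{k<n}|\theta_{k+1}-\theta_k|^{1/2}$. The maxima of both parts therefore have $L^q$ norm at most $C_T\sqrt\alpha(1+|\theta_0|)$. The Euler scheme for the ODE has error at most $C_T\alpha|\theta_0|$, so Gronwall's inequality proves \eqref{eq:track}.

Now fix $T$ with $Le^{-aT}\le1/4$. For small $\alpha$ we get
\begin{equation}
\label{eq:drift}
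\|\theta_n\|_2\le\tfrac12|\theta_0|+C_T\sqrt\alpha .
\end{equation}
Iterating this bound, and using \eqref{eq:track} within each block, proves \eqref{eq:moment}.
\end{proof}

\section{Finite-Time Analysis of Two Couplings}
\label{app:coupling}
\subsection{Construction}
Given $(\theta,x)$ and $(\theta',x')$, draw $(Y,Y^0)$ from a $W_p$-optimal coupling of $P_{\theta,\theta}(x,\cdot)$ and $P_{\theta',\theta}(x',\cdot)$. Then draw $Y^1\sim P_{\theta',\theta'}(x',\cdot)$, maximally coupled with $Y^0$. These choices can be made measurably: use \citet[Corollary~5.22]{villani2009} for the optimal coupling in the separable case, and the explicit maximal coupling otherwise. For $\sigma\in\{0,1\}$, move to
\[
\bigl(\theta+\alpha(g(\theta,Y)+\xi(\theta)),\,Y\bigr),\qquad
\bigl(\theta'+\alpha(g(\theta',Y^\sigma)+\xi(\theta')),\,Y^\sigma\bigr),
\]
using one independent field $\xi$. Let $\PP^\sigma$ be the law of the resulting chain $(Z_k,Z_k')$.

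Under $\PP^1$, both components have kernel $Q_\alpha$. Under $\PP^0$, only the first is guaranteed to. For a transport kernel the two laws coincide. Write
\[
\delta_k=\theta_k-\theta_k',\qquad \sd_k=\dX(X_k,X_k'),\qquad D_k=|\delta_k|+\sd_k,\qquad m_k=|\theta_k|+|\theta_k'|.
\]
A step with $Y^1\ne Y^0$ is called a \emph{jump}. The conditional probability $q_k$ of a jump at step $k+1$ is a function of $(Z_k,Z_k')$, and $q_k\le L|\delta_k|$. If $J$ is the first step with a jump, then
\begin{equation}
\label{eq:dom}
\E^1[f;\,J>k]\le\E^0[f]
\end{equation}
for every nonnegative function $f$ of the path up to time $k$. In the rest of this appendix, expectations and norms refer to $\PP^\sigma$, and initial points are deterministic.

\subsection{A Priori Bounds}
Put $\Upsilon:=\alpha^{1-1/p}(D_0+\sigma D_0^{1/p})$ and $S:=\max_{k\le n}|\delta_k|+\alpha\sum_{k\le n}\sd_k$.
\begin{lemma}
\label{lem:apriori}
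There is $K>0$ such that, for all $k\ge0$ and $\sigma\in\{0,1\}$,
\begin{equation}
\label{eq:apriori}
\E D_k\le Ce^{K\alpha k}D_0,\quad
\|D_k\|_p\le Ce^{K\alpha k}(D_0+\sigma D_0^{1/p}),\quad
\|D_k\|_2\le Ce^{K\alpha k}(D_0+D_0^{1/2}).
\end{equation}
Moreover, $\|S\|_p\le C_T(|\delta_0|+\Upsilon)$.
\end{lemma}
\begin{proof}
The construction gives, for $1\le q\le2$,
\begin{align*}
\|\delta_{k+1}-\delta_k\|_q&\le C\alpha(\|\delta_k\|_q+\|\sd_{k+1}\|_q),\\
\E_k\sd_{k+1}&\le r\sd_k+C|\delta_k|,\\
\|\sd_{k+1}\|_p&\le r\|\sd_k\|_p+L\|\delta_k\|_p+\sigma C(\E|\delta_k|)^{1/p}.
\end{align*}
Suppose that nonnegative sequences satisfy $c_{k+1}\le rc_k+Ca_k+f_k$ and $a_{k+1}\le a_k+C\alpha(a_k+c_{k+1})$, with $f_k$ nondecreasing. Then $c_{k+1}\le c_0+C(\max_{i\le k}a_i+f_k)$, and Gronwall's inequality gives $a_k+c_k\le Ce^{C\alpha k}(a_0+c_0+f_k)$. Apply this to the $L^1$ norms of $\delta_k,\sd_k$ with $f_k=0$, which proves the first bound. Apply it next to the $L^p$ norms, using the first bound to choose $f_k$. For the $L^2$ norms, use $\|\sd_{k+1}\|_2\le C(\E\sd_{k+1})^{1/2}$. This proves \eqref{eq:apriori}.

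For the last claim, let $v_i=\sd_i+|\xi_i(\theta_{i-1})-\xi_i(\theta_{i-1}')|$ and $\mathcal M_k=\sum_{i=1}^k(v_i-\E_{i-1}v_i)$. Since $\E_iv_{i+1}\le r\sd_i+C|\delta_i|$ and $\sd_i\le v_i$ for $i\ge1$,
\[
(1-r)\sum_{i=1}^kv_i\le\sd_0+C\sum_{i<k}|\delta_i|+\mathcal M_k .
\]
Also $|\delta_k|\le|\delta_0|+C\alpha\sum_{i<k}(|\delta_i|+v_{i+1})$. Gronwall's inequality gives $S\le C_T(|\delta_0|+\alpha\sd_0+\alpha\max_{k\le n}|\mathcal M_k|)$. The last two terms have $L^p$ norm at most $C_T\Upsilon$, by \eqref{eq:burk} and \eqref{eq:apriori}.
\end{proof}

\subsection{Linearization of the Difference}
The next lemma is the main estimate. For $\sigma=0$ its error is proportional to $D_0$, however small $D_0$ is.
\begin{lemma}
\label{lem:lin}
For all $T\ge1$ and $\varepsilon>0$ there exist $\varepsilon_0,C_{T,\varepsilon}>0$ such that $\alpha+m_0\le\varepsilon_0$ implies
\begin{equation}
\label{eq:lin}
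\E\bigl|\delta_k-(I+\alpha A_\sigma)^k\delta_0\bigr|\le\varepsilon D_0+\sigma C_{T,\varepsilon}\alpha,\qquad k\le n.
\end{equation}
If $0<\ell<\lambda(A_\sigma)$ and $\alpha+m_0$ is small enough, depending on $T$, then
\begin{equation}
\label{eq:local}
\E D_k\le Ce^{-\ell\alpha k}D_0+\sigma C_T\alpha,\qquad k\le n,
\end{equation}
where $C$ does not depend on $T$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Two Poisson corrections.}
Let $U$ be a bounded Lipschitz solution of $U-P_*U=H_\sigma-A_\sigma$. Define
\[
w_k=u(X_k)-u(X_k'),\qquad y_k=\delta_k+\alpha w_k+\alpha U(X_k)\delta_k .
\]
Then $|y_k-\delta_k|\le C\alpha D_k$. The conditional law of $X'_{k+1}$ is $P_{\theta_k',\,\theta_k-\sigma\delta_k}(X_k',\cdot)$. By Lemma~\ref{lem:b},
\begin{align*}
\E_k[\delta_{k+1}+\alpha w_{k+1}]-(\delta_k+\alpha w_k)
&=\alpha\bigl(b(\theta_k,\theta_k,X_k)-b(\theta_k',\theta_k-\sigma\delta_k,X_k')\bigr)\\
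&=\alpha H_\sigma(X_k)\delta_k+\mathcal O(\alpha\,\omega(m_k)D_k).
\end{align*}
By \eqref{eq:w1} and the bound $\E_k|\delta_{k+1}-\delta_k|\le C\alpha D_k$,
\begin{align*}
\E_k[U(X_{k+1})\delta_{k+1}]-U(X_k)\delta_k
&=(P_{\theta_k}U-U)(X_k)\delta_k+\E_k[U(X_{k+1})(\delta_{k+1}-\delta_k)]\\
&=(A_\sigma-H_\sigma(X_k))\delta_k+\mathcal O\bigl((\min(1,m_k)+\alpha)D_k\bigr).
\end{align*}
Add $\alpha$ times the second identity to the first. This gives
\begin{equation}
\label{eq:y}
y_{k+1}=(I+\alpha A_\sigma)y_k+\alpha e_k+\alpha M_{k+1},\qquad |e_k|\le C(\omega(m_k)+\alpha)D_k,
\end{equation}
where $\alpha M_{k+1}=y_{k+1}-\E_ky_{k+1}$.

\medskip\noindent\textbf{Step 2: The error terms.}
We have $\|M_{k+1}\|_p\le2\alpha^{-1}\|y_{k+1}-y_k\|_p\le C(\|D_k\|_p+\|D_{k+1}\|_p)$. Unroll \eqref{eq:y}, using $|(I+\alpha A_\sigma)^k|\le C_T$ for $k\le n$. By \eqref{eq:burk} and \eqref{eq:apriori}, the martingale contributes at most $C_T\Upsilon$. With $m^*=\max_{k\le n}m_k$, we have $\alpha\sum_{k<n}|e_k|\le C_T(\omega(m^*)+\alpha)S$. H\"older's inequality, with $p'=p/(p-1)$, and Lemma~\ref{lem:apriori} give
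\[
\E|\delta_k-(I+\alpha A_\sigma)^k\delta_0|\le C_T\bigl(\|\omega(m^*)\|_{p'}+\alpha\bigr)D_0+C_T\Upsilon .
\]
Now $m^*\le2\max_{k\le n}|\theta_k|+S$. By Lemmas~\ref{lem:track} and~\ref{lem:apriori}, $\E m^*\to0$ as $\alpha+m_0\to0$, uniformly in $X_0,X_0'$. Since $\omega$ is bounded and $\omega(0+)=0$, the same holds for $\|\omega(m^*)\|_{p'}$. Finally, $\alpha^{1-1/p}\to0$, and Young's inequality gives $\alpha^{1-1/p}D_0^{1/p}\le\varepsilon'D_0+C_{\varepsilon'}\alpha$ for every $\varepsilon'>0$. This proves \eqref{eq:lin}.

\medskip\noindent\textbf{Step 3: Contraction.}
For small $\alpha$, a quadratic Lyapunov function for $A_\sigma+\ell I$ gives $|(I+\alpha A_\sigma)^k|\le Ce^{-\ell\alpha k}$ for all $k$. Taking $\varepsilon=e^{-\ell T}$ in \eqref{eq:lin} proves \eqref{eq:local} with $|\delta_k|$ in place of $D_k$. Insert this into $\E\sd_k\le r^k\sd_0+C\sum_{i<k}r^{k-1-i}\E|\delta_i|$, and take $\alpha$ small enough that $re^{\ell\alpha}\le(1+r)/2$.
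\end{proof}

\subsection{A Global Weighted Contraction}
For a pair $(z,z')$, write $m=|\theta|+|\theta'|$ and
\[
\cD_\sigma:=(D+\sigma\alpha)^s(1+\beta m^\kappa).
\]
\begin{lemma}
\label{lem:weighted}
Let $0<\ell<\lambda(A_\sigma)$. Consider either of the following settings.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item $\kappa=\frac12$ and $s=\frac12\min\{1,a/(K+\ell)\}$. If $\sigma=0$, assume $D_0\le\alpha$.
\item $s=1$, $\kappa=\max\{2,(K+\ell)/a\}$, and the moment assumption of Theorem~\ref{thm:rate} holds. If $\sigma=0$, assume that the kernel is a transport kernel.
\end{enumerate}
There is $C_1$ such that, for every $T\ge1$, all $\beta\ge\beta_0(T)$ and all $\alpha\le\alpha_0(T,\beta)$,
\begin{equation}
\label{eq:weighted}
\E\,\cD_\sigma(Z_n,Z_n')\le C_1e^{-s\ell T}\cD_\sigma(Z_0,Z_0')+\sigma C_T\alpha^s .
\end{equation}
\end{lemma}
\begin{proof}
Write $\tilde D_k=D_k+\sigma\alpha$. In both settings $sK-a\kappa\le-s\ell$. Choose $\varepsilon_1=\varepsilon_1(T)$ so that \eqref{eq:local} holds when $\alpha,m_0\le\varepsilon_1$. Apply Jensen's inequality with \eqref{eq:local} if $m_0\le\varepsilon_1$, and with \eqref{eq:apriori} otherwise. This gives
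\begin{equation}
\label{eq:wa}
\E\tilde D_n^s\le C\bigl(e^{-s\ell T}+e^{sKT}(m_0/\varepsilon_1)^\kappa\bigr)\tilde D_0^s+\sigma C_T\alpha^s .
\end{equation}

Next, Lemma~\ref{lem:track} gives $m_n\le2Le^{-aT}m_0+\cE$, where $\cE\ge0$ and $\|\cE\|_q\le C_T\sqrt\alpha(1+m_0)$. This holds for $q=1$ in setting (a), and for each fixed $q$ in setting (b). In setting (a) with $\sigma=0$ the second component need not be an SA chain, so there we use $m_n\le2|\theta_n|+D_n$ and $\E D_n\le C_T\alpha$. We claim that
\begin{equation}
\label{eq:wb}
\E[\tilde D_n^s\cE^\kappa]\le o(1)\,\tilde D_0^s(1+m_0^\kappa)\qquad(\alpha\to0),
\end{equation}
uniformly in the initial points. In setting (a), $2s\le1$, so the Cauchy--Schwarz and Jensen inequalities bound the left side by $(\E\tilde D_n)^s(\E\cE)^{1/2}$. In setting (b), H\"older's inequality and $\kappa\ge2$ bound it by $C_T\alpha(\tilde D_0+\sigma D_0^{1/p})(1+m_0)^\kappa$, and $\alpha D_0^{1/p}\le\alpha^{1/p}(D_0+\alpha)$. This proves \eqref{eq:wb}. Since $\E\tilde D_n^s\le Ce^{sKT}\tilde D_0^s$, it follows that
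\begin{equation}
\label{eq:wc}
\E[\tilde D_n^sm_n^\kappa]\le\bigl(Ce^{-s\ell T}m_0^\kappa+o(1)(1+m_0^\kappa)\bigr)\tilde D_0^s .
\end{equation}
Take $\beta\ge\max\{1,e^{s(K+\ell)T}\varepsilon_1^{-\kappa}\}$, and add $\beta$ times \eqref{eq:wc} to \eqref{eq:wa}. Choosing $\alpha$ so small that $\beta\,o(1)\le e^{-s\ell T}$ proves \eqref{eq:weighted}.
\end{proof}

\section{Asymptotic Properties}
\label{app:asymptotic}
\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $0<\ell<\min\{\lambda(A),\lambda(B)\}$, and use setting (a) of Lemma~\ref{lem:weighted} for both values of $\sigma$. Fix $T$ with $C_1e^{-s\ell T}\le1/2$ and $Le^{-aT}\le1/4$, and then fix a common $\beta$. From now on constants may depend on these choices, and $\alpha$ is sufficiently small. Let $\cK$ be the $n$-step kernel of $\PP^1$.

\paragraph{Step 1: Return to distance $\mathcal O(\alpha)$.}
Let $V=\alpha^{-s}(\cD_1+m)$. By \eqref{eq:weighted}, \eqref{eq:drift} and $s\le1/2$, there is $C_0$ independent of $\alpha$ with
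\begin{equation}
\label{eq:H1}
\cK V\le\tfrac12V+C_0 .
\end{equation}

\paragraph{Step 2: Contraction below distance $\alpha$.}
Let $F=\min\{1,\cD_0/(\gamma\alpha^s)\}$, with $\gamma\in(0,1]$ to be chosen. Start from a pair with $F<1$. Then $D_0\le\alpha$, and $D_0/\alpha\le(D_0/\alpha)^s\le\gamma F$. By \eqref{eq:dom} and \eqref{eq:apriori},
\[
\PP^1(J\le n)\le L\sum_{k<n}\E^0|\delta_k|\le CD_0/\alpha\le C\gamma F .
\]
By \eqref{eq:dom} and \eqref{eq:weighted} with $\sigma=0$, the event $\{J>n\}$ contributes at most $F/2$ to $\cK F$. Fix $\gamma$ with $C\gamma\le1/4$. Then
\begin{equation}
\label{eq:H2}
\cK F\le\tfrac34F\quad\text{on }\{F<1\},\qquad \cK F\le F\quad\text{everywhere}.
\end{equation}

\paragraph{Step 3: Passing from one scale to the other.}
We claim that there are $j\ge1$ and $c_*>0$, independent of $\alpha$, such that
\begin{equation}
\label{eq:H3}
\cK^jF\le1-c_*\quad\text{on }\{V\le8C_0\}.
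\end{equation}
On this set $D_0\le C\alpha$ and $m_0\le C\alpha^s$. Since $B$ is Hurwitz, there is a constant $\Gamma$, independent of $\alpha$ and $j$, with
\[
L\sum_{k\ge0}|(I+\alpha B)^k\delta_0|\le\Gamma-1 .
\]
Fix $j$ for the moment and let $N=jn$. Below, $o(1)$ refers to $\alpha\to0$ and is uniform on $\{V\le8C_0\}$. Apply \eqref{eq:lin} with $\sigma=0$, horizon $j(T+1)$ and arbitrary $\varepsilon$. Since $ND_0$ is bounded,
\begin{equation}
\label{eq:conc}
\E^0\sum_{k<N}|\delta_k-(I+\alpha B)^k\delta_0|=o(1).
\end{equation}
Let $\tau$ be the first $k$ with $q_k>1/2$ or $\sum_{i\le k}q_i>\Gamma$. By \eqref{eq:conc} and $q_k\le L|\delta_k|$, we have $\PP^0(\tau<N)=o(1)$. Under $\PP^1$, the process
\[
\one\{J>k\wedge\tau\}\prod_{i<k\wedge\tau}(1-q_i)^{-1}
\]
is a martingale of mean one, and the product is at most $e^{2\Gamma}$. Hence $\PP^1(J>N\wedge\tau)\ge e^{-2\Gamma}$. By \eqref{eq:dom},
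\[
\PP^1(J>N)\ge e^{-2\Gamma}-\PP^1(J>\tau,\ \tau<N)\ge e^{-2\Gamma}-\PP^0(\tau<N)=e^{-2\Gamma}-o(1).
\]
Next, $F\le\one\{\beta m^\kappa>1\}+2\gamma^{-1}(D/\alpha)^s$. By \eqref{eq:local}, $\E^0D_N\le Ce^{-\ell jT}\alpha$, with $C$ independent of $j$. By \eqref{eq:moment}, $\E^0m_N\le2\E^0|\theta_N|+\E^0D_N=o(1)$. Therefore
\[
\cK^jF\le\PP^1(J\le N)+\E^0F(Z_N,Z_N')\le1-e^{-2\Gamma}+Ce^{-s\ell jT}+o(1).
\]
Choose $j$ so that $Ce^{-s\ell jT}\le e^{-2\Gamma}/4$, and then take $\alpha$ small. This proves \eqref{eq:H3} with $c_*=e^{-2\Gamma}/2$.

\paragraph{Step 4: The Harris argument.}
As in \citet{hairer2011}, set $\Psi=(F\,(1+\beta_1V))^{1/2}$ with $\beta_1>0$. The Cauchy--Schwarz inequality and \eqref{eq:H1} give
\[
(\cK^j\Psi)^2\le(\cK^jF)\bigl(1+\tfrac12\beta_1V+2\beta_1C_0\bigr).
\]
By \eqref{eq:H2} and \eqref{eq:H3}, the right side is at most $\Psi^2$ multiplied by
\[
\tfrac34(1+2\beta_1C_0),\qquad(1-c_*)(1+2\beta_1C_0),\qquad\frac{1+6\beta_1C_0}{1+8\beta_1C_0}
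\]
on $\{F<1\}$, $\{F=1,V\le8C_0\}$ and $\{F=1,V>8C_0\}$, respectively. Fix $\beta_1$ so that all three numbers are below one. Then $\cK^j$ contracts $\Psi$ by a factor independent of $\alpha$.

We have $\Psi^2\ge\min(1,\beta_1)(D/\alpha)^s$, as one checks separately for $F<1$ and $F=1$. Since $D\le m+C$ and $s+\kappa\le1$, we also have $\Psi^2\le C\alpha^{-s}(1+m)$. The powers of $\alpha$ cancel, and $\alpha N$ is bounded. Hence, for some $c_1>0$,
\begin{equation}
\label{eq:frac}
\E^1D_k^{s/2}\le C(1+m_0)^{1/2}e^{-c_1\alpha k}\qquad\text{whenever $N$ divides $k$}.
\end{equation}

\paragraph{Step 5: Upgrading to $L^2$.}
Let $N$ divide $k$, let $k'\ge0$, and put $\epsilon=e^{-c_1\alpha k}$. Condition on time $k$. Use the third bound of \eqref{eq:apriori} on $\{D_k\le\epsilon\}$, and \eqref{eq:moment} on its complement. With \eqref{eq:frac} and Markov's inequality, this gives
\begin{align*}
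\E^1D_{k+k'}^2&\le Ce^{2K\alpha k'}\epsilon+Ce^{-2c_0\alpha k'}\E^1m_k^2+C\,\PP^1(D_k>\epsilon)\\
&\le C(1+m_0^2)\bigl(e^{2K\alpha k'-c_1\alpha k}+e^{-2c_0\alpha k'}+e^{-c_1\alpha k/2}\bigr).
\end{align*}
Fix $\vartheta\in(0,1)$ with $4K\vartheta\le c_1(1-\vartheta)$. Given a time $t$, let $k$ be the largest multiple of $N$ not exceeding $(1-\vartheta)t$, and let $k'=t-k$. We obtain
\begin{equation}
\label{eq:L2}
(\E^1D_t^2)^{1/2}\le C(1+m_0)e^{-c\alpha t},\qquad t\ge0 .
\end{equation}

\paragraph{Step 6: Existence and uniqueness.}
Integrating the square of \eqref{eq:L2} over $z'\sim Q_\alpha(z,\cdot)$ gives
\[
W_2\bigl(Q_\alpha^k(z,\cdot),Q_\alpha^{k+1}(z,\cdot)\bigr)\le C(1+|\theta|)e^{-c\alpha k}.
\]
Glue these couplings into one sequence of random variables. Its increments are summable in $L^2$ and $D$ is complete, so the sequence converges almost surely and in $L^2$. Let $\nu_\alpha$ be the law of the limit. By \eqref{eq:L2}, it does not depend on $z$. It is invariant because $Q_\alpha$ is $W_1$-Lipschitz, by \eqref{eq:apriori}. If $\nu$ is any invariant probability and $f$ is bounded and Lipschitz, then $\nu(f)=\nu(Q_\alpha^kf)\to\nu_\alpha(f)$, so $\nu=\nu_\alpha$. Finally, \eqref{eq:moment} gives $\int|\theta|^2\,d\nu_\alpha\le C\alpha$. Integrating the square of \eqref{eq:L2} over $z'\sim\nu_\alpha$ proves \eqref{eq:main}. \hfill$\square$

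\subsection{Proofs of the Remaining Convergence Results}
\label{app:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:ode}]
In case (1), $\Lj=0$, so $B=A$ is Hurwitz by Lemma~\ref{lem:A}.

In case (2), fix $M>|B|$. Enlarge the state to $(x,y)$ with $|y|\le M+\epsilon\sqrt d$, and use the metric $\dX(x,x')+|y-y'|$. Define
\[
\tilde P_{\theta,\eta}((x,y),\cdot)=P_{\theta,\eta}(x,\cdot)\otimes\operatorname{Law}(\zeta_1+M\chi(\eta)),\qquad
\tilde g(\theta,(x,y))=g(\theta,x)+y-M\chi(\theta).
\]
The $(\theta,x)$-component of this system is the dithered recursion, and the mean field is unchanged. Translations of the uniform law are Lipschitz in total variation, so Assumption~\ref{ass:kernel} holds. The new Poisson solution is $h(x)+y$. Hence Assumption~\ref{ass:swd} holds with $(G-MI,\Lt,\Lj+MI)$. The new pathwise Jacobian is $B-MI$, which is Hurwitz. Apply Theorem~\ref{thm:main} and project onto $(\theta,x)$. The projected law is invariant and attracts every initial point, so it is unique.
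\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\sigma=0$ for a transport kernel and $\sigma=1$ otherwise. In both cases $\PP^\sigma$ couples two SA chains. Apply Lemma~\ref{lem:weighted}(b) with a rate $\ell'\in(\ell,\lambda(A))$, and fix $T$ with $C_1e^{-\ell'T}\le e^{-\ell(T+1)}$. Iteration gives
\[
\E\cD_\sigma(Z_k,Z_k')\le e^{-\ell\alpha k}\cD_\sigma(Z_0,Z_0')+\sigma C\alpha
\]
whenever $n$ divides $k$. The first bound of \eqref{eq:apriori} covers the other times. This proves \eqref{eq:rate}, without the additive term when $\sigma=0$.

Conversely, suppose that \eqref{eq:rate} holds for some $\ell$. Take $z=(\theta,x)$, $z'=(0,x)$ and $k=\lceil t/\alpha\rceil$, and let $\alpha\to0$. Lemma~\ref{lem:track} gives $|\varphi_t(\theta)|\le C(1+|\theta|)^\kappa e^{-\ell t}|\theta|$. By \eqref{eq:flowlin}, $|e^{tA}|\le Ce^{-\ell t}$ for all $t$, so $\ell\le\lambda(A)$.
\end{proof}

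\begin{proof}[Proof of Corollary~\ref{cor:clt}]
The stationary chain is ergodic because $\nu_\alpha$ is unique. By \eqref{eq:main}, the series $\sum_k(Q_\alpha^kf-\nu_\alpha f)$ converges in $L^2(\nu_\alpha)$ and solves the Poisson equation for $f$. A stationary ergodic chain with an $L^2$ Poisson solution satisfies the central limit theorem \citep{gordin1978}. Together with Birkhoff's theorem, this proves both claims under stationarity. For any other initial point, couple with a stationary copy under $\PP^1$. Then $\sum_kD_k<\infty$ almost surely by \eqref{eq:L2}, so both limits carry over.
\end{proof}

\section{Recursions with Several Stationary Distributions}
\label{app:counter}
\subsection{Proof of Theorem~\ref{thm:converse}}
\paragraph{Step 1: Construction.}
If $B$ is singular, choose orthonormal coordinates in which its first row vanishes. For $y\in\R^d$, let $\mu_y$ be the law of the stochastic rounding $\epsilon\lfloor y/\epsilon+\zeta\rfloor$, where $\zeta$ is uniform on $[0,1)^d$ and the floor acts coordinatewise. This law has mean $y$ and is supported on points of $\epsilon\mathbb Z^d$ within distance $\epsilon\sqrt d$ of $y$. It is Lipschitz in $y$ for total variation, and $\mu_0$ is the point mass at $0$. Set $\xi=0$ and
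\[
v(\theta)=(A-B)\chi(\theta),\qquad g(\theta,x)=A\theta-v(\theta)+x,\qquad P_{\theta,\eta}(x,\cdot)=\mu_{v(\eta)} .
\]
Since $v$ is bounded, we may take $\X$ to be a finite subset of $\epsilon\mathbb Z^d$ with the discrete metric. We have $\bar g(\theta)=A\theta$ and $h(x)=x$. Near the origin, $R_g=R_P=0$ with $G=B$, $\Lt=0$ and $\Lj=A-B$. Thus Assumptions~\ref{ass:g}--\ref{ass:swd} hold with the prescribed Jacobians.

Every transition satisfies $|\theta_{k+1}-(I+\alpha A)\theta_k|\le\alpha\epsilon\sqrt d$. Choose a norm in which $I+\alpha A$ contracts by a factor $1-c\alpha$ for small $\alpha$. Let $\mathbb B$ be a closed ball of this norm, centered at $0$ and contained in the Euclidean unit ball. If $\epsilon$ is fixed small enough, then $\mathbb B\times\X$ is invariant for all small $\alpha$. On this compact set the chain is Feller, and
\begin{equation}
\label{eq:Bdyn}
\theta_{k+1}=(I+\alpha B)\theta_k+\alpha X_{k+1}.
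\end{equation}

\paragraph{Step 2: Singular $B$.}
By \eqref{eq:Bdyn}, the first coordinate of $\theta_k$ is constant modulo $\alpha\epsilon$. Every residue class that meets $\mathbb B$ gives a compact invariant set. These sets are disjoint, and each carries an invariant probability by the Krylov--Bogolyubov theorem.

\paragraph{Step 3: Nonsingular $B$.}
There are $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$ and $w\in\mathbb C^d\setminus\{0\}$ such that $w^\top B=\lambda w^\top$. Then $\varrho:=|1+\alpha\lambda|>1$. The point mass at $(0,0)$ is invariant, and we construct a second invariant law. By \eqref{eq:Bdyn},
\[
w^\top\theta_k=(1+\alpha\lambda)^kw^\top\theta_0+\alpha\sum_{i=1}^k(1+\alpha\lambda)^{k-i}w^\top X_i .
\]
The left side is bounded. So, for a fixed word $(x_1,\dots,x_k)$, the set of $\theta_0\in\mathbb B$ from which this word has positive probability has volume at most $C\varrho^{-k}$. Choose $c'>0$, depending on $\alpha$, so small that at most $C\varrho^{k/2}$ words of length $k$ have at most $c'k$ nonzero letters. By the Borel--Cantelli lemma for Lebesgue measure, there is $\theta_0\in\mathbb B$ from which no such word is possible once $k$ is large. Any limit point of the Ces\`aro averages of the laws started at $(\theta_0,0)$ is invariant, and gives mass at least $c'$ to $\{x\ne0\}$. It therefore differs from the point mass at $(0,0)$. \hfill$\square$

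\subsection{Proof of Proposition~\ref{prop:wd}}
\paragraph{Step 1: Construction.}
Let $\psi(\theta)=\theta^2(\sin(64/\theta)-1)$ on $(0,1]$. Extend it by $0$ for $\theta\le0$ and by $\psi(1)$ for $\theta>1$. This function is Lipschitz with values in $[-2,0]$. Take $\X=\{0,1\}\times[-6,6]$, with the metric $24|i-\tilde\imath|+|y-\tilde y|$, and let $g(\theta,(i,y))=y-\theta$. From $(i,y)$, the kernel $P_\theta$ draws a fair bit $i'$ and sets
\[
y'=(i'-i)(1-\psi(\theta))+\bigl(1-4(1-i)i'\bigr)\chi(\theta).
\]
Using the same bit in both copies shows that this is a transport kernel with $r=1/2$ and $p=2$. Under $\pi_\theta$, successive bits are independent and fair, so $y$ has mean zero and $\bar g(\theta)=-\theta$. The Poisson solution is $h(i,y)=y+\frac12-i$, and
\[
(P_\theta-P_*)h(i,y)=(2i-1)\bigl(\chi(\theta)+\tfrac12\psi(\theta)\bigr).
\]
This gives the stated form of \WD, with $\Lambda(i,y)=2i-1$.

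\paragraph{Step 2: Two invariant sets.}
For $|\theta|\le1$, the update is
\[
\theta'=\theta+\alpha\bigl((i'-i)(1-\psi(\theta))-4(1-i)i'\theta\bigr).
\]
Suppose that $t\in(\alpha-\alpha^2/4,\alpha)$ solves
\begin{equation}
\label{eq:roots}
\psi(t)=\frac{4(t-\alpha)}{1-4\alpha},
\end{equation}
and put $v=(t-\alpha)/(1-4\alpha)<0$. If the bit does not change, neither does $\theta$. A transition $0\to1$ sends $v$ to $\alpha+(1-4\alpha)v=t$. A transition $1\to0$ sends $t$ to $t-\alpha+4\alpha v=v$. Thus $\{\theta=v,i=0\}\cup\{\theta=t,i=1\}$ is a compact invariant set, and it carries an invariant probability. Distinct solutions of \eqref{eq:roots} give disjoint sets.

On the stated interval, $64/t$ ranges over an interval of length at least $16>3\pi$. It therefore passes through three consecutive extrema of the sine. The right side of \eqref{eq:roots} lies in $(-\alpha^2/(1-4\alpha),0)$. At a maximum of the sine, $\psi(t)=0$. At a minimum, $\psi(t)=-2t^2<-\alpha^2/(1-4\alpha)$ when $\alpha\le1/10$. The intermediate value theorem gives at least two solutions. \hfill$\square$

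\section{Details for the Examples}
\label{app:examples}
\paragraph{Details for Example~\ref{ex:langevin}.}
Use the same Gaussian vector in both copies. Since $\Pi_\X$ is nonexpansive, Assumption~\ref{ass:kernel} holds with $p=2$. Since $h$ is bounded, $(y,\varsigma)\mapsto\E h(\Pi_\X(y+\varsigma N_1))$ is smooth for $\varsigma>0$. Hence $f(\theta,x)=P_\theta h(x)$ is $C^2$ near $\{0\}\times\X$. With $\Lt(x)=\partial_\theta f(0,x)$, the remainder $R_P$ has a continuous gradient that vanishes on $\{0\}\times\X$. Compactness and convexity of $\X$ give the claim.

\paragraph{Details for Example~\ref{ex:mh}.}
The bounds on $q$ and on the oscillation of $\mathcal U_\eta$ give a Doeblin minorization that is uniform in $\eta$. For the discrete metric, $W_p^p$ is the total variation distance, so Assumption~\ref{ass:kernel}(1) holds. Part (2) holds because $\phi(t)=\min(1,e^t)$ is $1$-Lipschitz. Moreover,
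\[
P_\eta h(x)=h(x)+\int_\X\phi\bigl(\mathcal U_\eta(x)-\mathcal U_\eta(y)\bigr)(h(y)-h(x))\,q(y-x)\,dy .
\]
Define $\Lj(x)$ by differentiating the integrand at $\eta=0$, which is possible for almost every $y$. For $|\eta|\le\varepsilon$, the argument of $\phi$ can vanish only on $E_x=\{y:|\mathcal U_0(y)-\mathcal U_0(x)|\le C\varepsilon\}$. The image of Lebesgue measure on $\X$ under $\mathcal U_0$ is finite and has no atoms, so $\sup_x\operatorname{vol}(E_x)\to0$ as $\varepsilon\to0$. Off $E_x$, the $\eta$-gradient of the integrand is uniformly within $o(1)$ of its value at $0$. Hence $R_P$ is $o(1)$-Lipschitz in $\eta$, uniformly in $x$. For the discrete metric, its Lipschitz constant in $x$ is at most $2\sup|R_P|$, which also tends to zero.

\paragraph{Details for Example~\ref{ex:finite}.}
Let $n(x,x')$ be the least $n\ge0$ for which the graph has paths of length $n$ from $x$ and $x'$ with a common endpoint. Set $\dX(x,x')^2=1-(\epsilon/2)^{n(x,x')}$. Nonzero distances lie in $[2^{-1/2},1]$, so this is a metric. If $n=n(x,x')\ge1$, there is a coupling of $P_\eta(x,\cdot)$ and $P_\eta(x',\cdot)$ that lowers $n$ by one with probability at least $\epsilon$. Its expected squared distance is at most $1-2(\epsilon/2)^n<\dX(x,x')^2$. Since $\X$ is finite, Assumption~\ref{ass:kernel}(1) holds with $p=2$. Part (2) and the condition on $R_P$ follow from the Lipschitz and $C^1$ assumptions on the entries of $P_\eta$.

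\begin{thebibliography}{99}

\bibitem[Allmeier and Gast(2024)]{allmeier2024}
S.~Allmeier and N.~Gast.
Computing the bias of constant-step stochastic approximation with Markovian noise.
arXiv:2405.14285, 2024.

\bibitem[Barnsley et~al.(1988)]{barnsley1988}
M.~F. Barnsley, S.~G. Demko, J.~H. Elton, and J.~S. Geronimo.
Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 24:367--394, 1988.

\bibitem[Bena\"im et~al.(2012)]{benaim2012}
M.~Bena\"im, S.~Le~Borgne, F.~Malrieu, and P.-A. Zitt.
Quantitative ergodicity for some switched dynamical systems.
arXiv:1204.1922, 2012.

\bibitem[Benveniste et~al.(1990)]{benveniste1990}
A.~Benveniste, M.~M\'etivier, and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}.
Springer, 1990.

\bibitem[Cloez and Hairer(2015)]{cloez2015}
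B.~Cloez and M.~Hairer.
Exponential ergodicity for Markov processes with random switching.
\emph{Bernoulli}, 21:505--536, 2015.

\bibitem[De~Simoi and Liverani(2016)]{desimoi2016}
J.~De~Simoi and C.~Liverani.
Statistical properties of mostly contracting fast-slow partially hyperbolic systems.
\emph{Invent. Math.}, 206:147--227, 2016. arXiv:1408.5454.

\bibitem[Dieuleveut et~al.(2020)]{dieuleveut2020}
A.~Dieuleveut, A.~Durmus, and F.~Bach.
Bridging the gap between constant step size stochastic gradient descent and Markov chains.
\emph{Ann. Statist.}, 48:1348--1382, 2020.

\bibitem[Gordin and Lif\v{s}ic(1978)]{gordin1978}
M.~I. Gordin and B.~A. Lif\v{s}ic.
The central limit theorem for stationary Markov processes.
\emph{Soviet Math. Dokl.}, 19:392--394, 1978.

\bibitem[Hadavi et~al.(2026)]{hadavi2026}
H.~Hadavi, W.~Mou, S.~Samsonov, and H.-T. Wai.
Revisiting the constant stepsize stochastic approximation with decision-dependent Markovian noise.
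arXiv preprint, April 2026.

\bibitem[Hairer et~al.(2011)]{hairer2011}
M.~Hairer, J.~C. Mattingly, and M.~Scheutzow.
Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations.
\emph{Probab. Theory Related Fields}, 149:223--259, 2011.

\bibitem[Hall and Heyde(1980)]{hall1980}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem[Huo et~al.(2024)]{huo2024}
D.~Huo, Y.~Zhang, Y.~Chen, and Q.~Xie.
The collusion of memory and nonlinearity in stochastic approximation with constant stepsize.
arXiv:2405.16732, 2024.

\bibitem[Lauand et~al.(2025)]{lauand2025}
C.~K. Lauand, I.~Kontoyiannis, and S.~Meyn.
The case for and against fixed step-size: Stochastic approximation algorithms in optimization and machine learning.
arXiv:2309.02944, version of September 2025.

\bibitem[L'Ecuyer(1990)]{lecuyer1990}
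P.~L'Ecuyer.
A unified view of the IPA, SF, and LR gradient estimation techniques.
\emph{Management Science}, 36:1364--1383, 1990.

\bibitem[Perdomo et~al.(2020)]{perdomo2020}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}.
Springer, 2009.

\bibitem[Zhang and Xie(2026)]{zhang2026}
Y.~Zhang and Q.~Xie.
Steady-state convergence of stochastic approximation.
arXiv:2609.14922, 2026.

\end{thebibliography}

\end{document}
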